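\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.15in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\p}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{coNP}}
\newcommand{\sig}{\Sigma_2^{\mathsf p}}
\newcommand{\amax}{a_{\max}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\title{Coalitions in Online Scheduling Polls:\\ The Complexity of Improvement and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several teams use a poll to schedule a meeting, and each wants to make up as large a share of the attendees as possible. To this end a team may understate its availability, alone or in a coalition. This is the team power game of Bredereck, Chen, Niedermeier, Obraztsova, and Talmon. They conjectured that an improvement for a given coalition can be found in polynomial time even when availabilities are written in binary.

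We refute the conjecture unless $\p=\np$. The problem is $\np$-complete even with one time slot and only one person outside the coalition. The same construction shows that it is $\conp$-complete to decide whether a weighted projective space with given weights is terminal, or whether it is canonical.

We also determine the complexity of deciding whether a coalition-stable outcome exists. For coalitions of unrestricted size, the problem is $\np$-complete if all availabilities are at most one, and $\sig$-complete as soon as availability two is allowed. For coalitions of at most $t$ teams, with $t\ge2$ fixed, it is strongly $\np$-complete, and it is polynomial-time solvable under any fixed bound on the availabilities.
\end{abstract}

\section{Introduction}

A meeting is to be scheduled by a poll. Each team announces how many members it will send at each proposed time slot, and a slot with the largest total is chosen. Since the meeting will make decisions, a team cares about its share of the attendees. It cannot send more people than it has available, but it can send fewer. Bredereck, Chen, Niedermeier, Obraztsova, and Talmon~\cite{BCNOT} modeled this situation as the \emph{team power game}, with an emphasis on what teams can achieve together.

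Cooperation is delicate even when the time is already settled. Suppose that there is one slot, and that three teams have the following true and declared availabilities:
\[
A=\begin{pmatrix}3\\5\\1\end{pmatrix},\qquad
B=\begin{pmatrix}2\\3\\1\end{pmatrix}.
\]
Their shares are $1/3$, $1/2$, and $1/6$. If people were divisible, then the first two teams could multiply their delegations by $3/2$, and both would gain. With whole people they cannot both gain. Each would have to send someone extra, but declaring $(3,4)$ leaves the second team at $1/2$, and declaring $(3,5)$ leaves the first at $1/3$. We show that this rounding obstacle alone can express every problem in $\np$.

Bredereck et al.\ posed three problems: (1) whether a given coalition can improve, (2) whether some coalition can improve, and (3) whether there is a profile at which no coalition of at most $t$ teams can improve. They proved (2) to be $\np$-complete. For (1) they gave a pseudo-polynomial algorithm and a fixed-parameter algorithm, and they conjectured polynomial-time solvability \cite[footnote to Table~1]{BCNOT}. For (3) they reported $\conp$-hardness when $t$ is unbounded, and they left the case $t=2$ open for maximum availability $\amax\ge2$. We determine the complexity of (1) and (3).

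\begin{table}[t]
\caption{Complexity of the coalition problems. The existence problem for $t=2$ and $\amax=1$ was solved in~\cite{BCNOT}. The entries under (3) hold for both unary and binary encoding.}
\label{tab:results}
\centering\small\medskip
\begin{tabular}{@{}llll@{}}
\toprule
\multicolumn{4}{@{}l}{(1) Improvement step for a given coalition}\\
\quad unary & \multicolumn{3}{l}{in $\p$ \cite{BCNOT}}\\
\quad binary & \multicolumn{3}{l}{$\np$-complete, even with one time slot (Thm.~\ref{thm:step})}\\
\midrule
\multicolumn{4}{@{}l}{(3) Existence of an equilibrium}\\
 & $\amax=1$ & fixed $\amax\ge2$ & unbounded $\amax$\\
\quad fixed $t\ge2$ & in $\p$ (Thm.~\ref{thm:poly}) & in $\p$ (Thm.~\ref{thm:poly}) & $\np$-complete (Thm.~\ref{thm:pairs})\\
\quad all coalitions & $\np$-complete (Thm.~\ref{thm:unit}) & $\sig$-complete (Thm.~\ref{thm:sigma}) & $\sig$-complete (Thm.~\ref{thm:sigma})\\
\bottomrule
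\end{tabular}
\end{table}

\myparagraph{Main Contributions}
Our results on the game are listed in Table~\ref{tab:results}. First, Problem~(1) is $\np$-complete for binary inputs, so the conjecture fails unless $\p=\np$. The hard instances leave no choice of partners or of time slot. All that remains is to round a vector of shares.

This rounding problem turns out to be a search for interior lattice points in the simplex of a weighted projective space. Consequently, recognizing terminal or canonical weighted projective spaces, of arbitrary dimension and with binary weights, is $\conp$-complete (Corollary~\ref{cor:wps}).

Second, Problem~(3) is $\sig$-complete even if no team has more than two available members at any slot. Thus it has no polynomial-time translation into satisfiability or integer programming unless the polynomial hierarchy collapses. For unrestricted coalitions, two is the exact threshold for this jump in complexity. For every fixed coalition size $t\ge2$, including the open case of pairs, the problem is $\np$-complete in general and polynomial-time solvable for bounded availabilities.

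\myparagraph{Related Work}
Zou, Meir, and Parkes~\cite{ZMP} found strategic behavior in data from Doodle polls, and Obraztsova et al.~\cite{OPRE} gave a game that explains it. In those models a participant's pay-off is not a share of the attendance. Gottlob, Greco, and Scarcello~\cite{GGS} proved that the existence of strong equilibria is $\sig$-complete for graphical games. There the pay-off tables are part of the input, whereas here all players have the same fixed objective.

Bredereck et al.\ observed that Problem~(1) leads to a special Horn constraint system. General systems of this kind are $\np$-hard by the work of Lagarias~\cite{Lag} on simultaneous Diophantine approximation. The closest earlier result that we know is that of Eisenbrand and Rothvo\ss~\cite{ER} on response times in real-time scheduling. It also concerns a sum of rounded multiples of one unknown, but each rounded term carries its own weight. In the poll all these weights are one, and the multipliers are shares of a single total. Encoding a truth assignment by residues modulo primes is a classical device in this area; see~\cite{Lag}. Our task is to make it work under these two restrictions.

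Kasprzyk~\cite{Kas} characterized terminal and canonical weighted projective spaces by conditions on the weights. Checking his conditions directly takes pseudo-polynomial time. Our change of variables in Section~\ref{sec:steps} is close to his use of fractional parts, and to the removal of a unit weight in the proof of \cite[Lemma~3.7]{Kas}.

\section{Preliminaries}

We use the model of~\cite{BCNOT} and write $[n]=\{1,\dots,n\}$.

\myparagraph{Rules of the Game}
An \emph{input} is a matrix $A=(a_i^k)$ of nonnegative integers, where $a_i^k$ is the true availability of team~$i$ at slot~$k$. Its largest entry is $\amax$. Team $i$ is \emph{available} at $k$ if $a_i^k>0$. In our constructions, unspecified entries are zero.

A \emph{profile} is an integer matrix $B=(b_i^k)$ of declarations with $0\le b_i^k\le a_i^k$. The \emph{total} of slot $k$ is $\sum_i b_i^k$, and its \emph{true total} is $\sum_i a_i^k$. The slot is \emph{full} if the two are equal. The \emph{winners} are the slots of maximum total. The \emph{pay-off} of team $i$ is
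\[
\pi_i(B)=\min_{k\text{ a winner}}\ \frac{b_i^k}{\sum_j b_j^k},
\]
which we take to be zero if $B=0$.

\myparagraph{Computational Problems}
A \emph{coalition} is a nonempty set of teams. An \emph{improvement step} for a coalition is a change of its members' rows that strictly increases every member's pay-off. A profile is a \emph{$t$-strong Nash equilibrium} if no coalition of at most $t$ teams has an improvement step. It is a \emph{strong Nash equilibrium} if no coalition has one.

Problem~(1) asks, given $A$, $B$, and a coalition, whether that coalition has an improvement step. Problem~(3) asks, given $A$ and $t$, whether a $t$-strong Nash equilibrium exists. The class $\sig=\np^{\np}$ contains Problem~(3), since the question is whether there exists a profile such that all deviations fail.

\section{Improvement Steps}\label{sec:steps}

We start with a normal form, which is essentially \cite[Lemma~1]{BCNOT}. A \emph{step to slot $k$} is an improvement step after which every member of the coalition declares a positive number at $k$ and zero elsewhere, and $k$ is the unique winner. The new total of $k$ is the \emph{level} of the step. In particular, all members must be available at $k$.

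\begin{lemma}\label{lem:normal}
A coalition that has an improvement step has a step to some slot. If slot $k$ is full and is the unique winner, then no coalition has a step to $k$.
\end{lemma}

\begin{proof}
After an improvement step all members have positive pay-off, so they declare positive numbers at every winner. Choose one winner, and let the members declare zero at all other slots. The chosen slot becomes the unique winner, and no member's pay-off decreases.

For the second claim, the members cannot increase their joint declaration at $k$. Hence they cannot increase the sum of their shares there, and this sum is the sum of their current pay-offs.
\end{proof}

Let $\theta_B(C)=\max_l\sum_{i\notin C}b_i^l$ be the largest total that remains when the teams in $C$ withdraw. The steps of $C$ to $k$ are the integer solutions $(x_i)_{i\in C}$ of
\begin{equation}\label{eq:system}
W:=\sum_{i\notin C}b_i^k+\sum_{i\in C}x_i>\theta_B(C),\qquad
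1\le x_i\le a_i^k,\qquad x_i>\pi_i(B)\,W\quad(i\in C).
\end{equation}
For coalitions of fixed size, Lenstra's algorithm~\cite{Len} solves this system in polynomial time, as noted in~\cite{BCNOT}. In general it is intractable.

\begin{theorem}\label{thm:step}
For binary-encoded availabilities, deciding whether a given coalition has an improvement step is $\np$-complete. This holds even if only one team is outside the coalition, its availabilities are at most one, and either
\begin{enumerate}
\item[(i)] there is one time slot, or
\item[(ii)] there are two time slots and the given profile is truthful, that is, $B=A$.
\end{enumerate}
\end{theorem}

We derive this from a statement about numbers. An instance of \textsc{Positive 1-in-3 SAT} consists of clauses, each a set of three variables. It is satisfiable if some assignment makes exactly one variable true in every clause. The problem is $\np$-complete~\cite{GJ}.

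\begin{theorem}\label{thm:arith}
From an instance $\varphi$ of \textsc{Positive 1-in-3 SAT} one can compute, in polynomial time, positive integers $b_1,\dots,b_n$ with $n\ge2$ and greatest common divisor one such that the following holds. Write $S=\sum_i b_i$ and $T=S+1$, and for $x\in\Z^n$ write $W=\sum_i x_i$.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then some $x\in\Z^n$ has $1\le x_i\le b_i-1$ and $Tx_i>b_iW$ for all $i$.
\item[(b)] If $\varphi$ is unsatisfiable, then $x=b$ is the only vector in $\Z^n$ with $1\le W\le S$ and $Tx_i\ge b_iW$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe the vectors $x$ in terms of multiples of $b$ modulo $S$.

\myparagraph{Change of variables}
Given $x\in\Z^n$, put $\kappa=T-W$ and $y_i=Sx_i-(W-1)b_i$. Then
\begin{equation}\label{eq:y}
\sum_i y_i=S\qquad\text{and}\qquad y_i\equiv\kappa b_i\pmod S\quad\text{for all }i,
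\end{equation}
and expanding the definitions gives
\begin{equation}\label{eq:identity}
S\,(Tx_i-b_iW)=Ty_i-\kappa b_i .
\end{equation}
Conversely, every pair $(\kappa,y)\in\Z\times\Z^n$ satisfying \eqref{eq:y} arises in this way, from the integer vector
\begin{equation}\label{eq:x}
x=b-(\kappa b-y)/S .
\end{equation}
So we look for a multiple of $b$ whose residues are positive and still sum to $S$. We will give most teams the same size, which forces their residues to stay unchanged. The remaining teams come in pairs. The two teams of a pair can only shift an amount from one to the other, and positivity confines this amount to an interval. Each interval tests one condition on a truth assignment.

\myparagraph{Moduli}
Let $\varphi$ have variables $1,\dots,\nu$ and $\mu\ge1$ clauses. We may assume that every variable occurs in a clause. Add an auxiliary variable $0$. Let $Q$ be the least integer with $Q\ge24(\nu+\mu)$ such that $[Q,5Q/4]$ contains $\nu+1$ distinct primes $p_0,\dots,p_\nu$. By the prime number theorem, such an interval contains $(1+o(1))Q/(4\ln Q)$ primes. Hence $Q$ is polynomial in $\nu+\mu$, and the primes can be found by trial division. Put
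\[
q=10Q,\qquad P=p_0p_1\cdots p_\nu,\qquad\text{so that}\qquad 8\le q/p_v\le10\quad\text{for all }v.
\]

\myparagraph{Tests}
A \emph{test} is a variable $v\in\{0,\dots,\nu\}$ or a clause $c$. For a variable $v$, use the Chinese remainder theorem to find the integer $g_v\in[0,P)$ that is $1$ modulo $p_v$ and $0$ modulo the other primes. Set $h_v=12$. For a clause $c$, let $g_c\in[0,P)$ be the residue of $\sum_{v\in c}g_v-g_0$ modulo $P$. Set $h_c=4$.

\myparagraph{Teams}
For each test $\tau$, create two teams $\tau^+$ and $\tau^-$ with
\[
b_{\tau^+}=4P+g_\tau,\qquad b_{\tau^-}=h_\tau P-g_\tau .
\]
Add $q-16(\nu+1)-8\mu$ \emph{plain} teams with $b_i=P$. There are more than $q/2$ plain teams, and
\[
S=qP,\qquad P\le b_i\le12P\quad\text{for all }i.
\]
A common divisor of the $b_i$ divides $P$, while $p_v$ does not divide $b_{v^+}$. So the greatest common divisor is one. There are fewer than $q$ teams, and the construction takes polynomial time.

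If $\kappa=1+qu$ with $u\in\Z$, then $quP\equiv0\pmod S$. Therefore
\begin{equation}\label{eq:mult}
\kappa P\equiv P\qquad\text{and}\qquad
\kappa b_{\tau^\pm}\equiv b_{\tau^\pm}\pm qug_\tau\pmod S .
\end{equation}

\myparagraph{Proof of (a)}
Let $z_1,\dots,z_\nu\in\{0,1\}$ be a satisfying assignment, and let $z_0=1$. Define
\[
u=\sum_{v=0}^{\nu}z_v\frac{P}{p_v},\qquad \kappa=1+qu,\qquad
\delta_v=z_v\frac{q}{p_v},\qquad \delta_c=\sum_{v\in c}\delta_v-\delta_0 .
\]
Each $P\delta_\tau$ is an integer. Set $y_{\tau^\pm}=b_{\tau^\pm}\pm P\delta_\tau$, and set $y_i=P$ for the plain teams. Then $\sum_i y_i=S$. Checking modulo each prime shows that $ug_v\equiv z_vP/p_v\pmod P$. Thus $P\delta_\tau\equiv qug_\tau\pmod S$ holds for variables, and by linearity for clauses. By \eqref{eq:mult}, the pair $(\kappa,y)$ satisfies \eqref{eq:y}. Define $x$ by \eqref{eq:x}.

We have $0\le\delta_v\le10$. We also have $|\delta_c|\le2$, because exactly one variable of $c$ is true. Since $b_{\tau^+}\ge4P$, $b_{v^-}>11P$, and $b_{c^-}>3P$, it follows that $y_i\ge P$ for all teams $i$. Moreover, $1\le u\le(\nu+1)P/Q\le P/24$. Hence
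\[
\kappa b_i\le(1+S/24)\cdot12P=(12+S/2)P<TP\le Ty_i .
\]
By \eqref{eq:identity}, we get $Tx_i>b_iW$. As $W=T-\kappa>0$, this implies $x_i\ge1$. Finally, $\kappa b_i>qP=S>y_i$, so \eqref{eq:x} gives $x_i\le b_i-1$.

\myparagraph{Proof of (b)}
Let $x\ne b$ satisfy $1\le W\le S$ and $Tx_i\ge b_iW$ for all $i$. We construct a satisfying assignment. The associated pair $(\kappa,y)$ has $1\le\kappa\le S$, so \eqref{eq:identity} shows that every $y_i$ is positive.

For a plain team, $y_i\equiv\kappa P\pmod{qP}$, so $y_i$ is a positive multiple of $P$. There are more than $q/2$ plain teams and $\sum_i y_i=qP$. Hence some plain team has $y_i=P$. It follows that $\kappa=1+qu$ for an integer $u$ with $0\le u<P$.

By \eqref{eq:mult}, the positive number $y_{\tau^+}+y_{\tau^-}$ is congruent modulo $S$ to $b_{\tau^+}+b_{\tau^-}$, which lies strictly between $0$ and $S$. Therefore $y_{\tau^+}+y_{\tau^-}\ge b_{\tau^+}+b_{\tau^-}$. Plain teams have $y_i\ge b_i$. Since $y$ and $b$ have the same sum, all these inequalities are equalities. We may thus write $y_{\tau^\pm}=b_{\tau^\pm}\pm P\delta_\tau$, where $P\delta_\tau$ is an integer. Positivity and \eqref{eq:mult} give
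\begin{equation}\label{eq:delta}
-5<\delta_\tau<h_\tau\qquad\text{and}\qquad P\delta_\tau\equiv qug_\tau\pmod{qP}.
\end{equation}

Consider a variable $v$. Both $g_v$ and $P$ are multiples of $P/p_v$, so $\delta_v=z_vq/p_v$ for an integer $z_v$. Since $q/p_v\ge8$ and $-5<\delta_v<12$, we have $z_v\in\{0,1\}$. If $z_v=0$, then $P$ divides $ug_v$, and so $p_v$ divides $u$. If all $z_v$ were zero, then we would get $u=0$ and $\kappa=1$. Then \eqref{eq:y} and $0<y_i<S$ would give $y=b$, and hence $x=b$. So some $z_v$ equals one.

Now consider a clause $c$. By \eqref{eq:delta} and the definition of $g_c$, the numbers $\delta_c$ and $\sum_{v\in c}\delta_v-\delta_0$ differ by an integer multiple of $q$. The first lies in $(-5,4)$, the second lies in $[-10,30]$, and $q>35$. Hence they are equal, and
\begin{equation}\label{eq:clause}
-5<\sum_{v\in c}\delta_v-\delta_0<4 .
\end{equation}
If $z_0=0$, then some clause contains a variable with $z_v=1$, and the middle term of \eqref{eq:clause} is at least $8$. So $z_0=1$. The middle term is now at most $-8$ for a clause with no true variable, and at least $16-10=6$ for a clause with two or more. Thus $z_1,\dots,z_\nu$ satisfies $\varphi$.
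\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
An improvement step is a certificate for membership in $\np$. For hardness, take $b$ from Theorem~\ref{thm:arith}. Summing the inequalities $Tx_i>b_iW$ over $i$ gives $W>0$, so they force all $x_i$ to be positive. Hence $\varphi$ is satisfiable if and only if some $x\in\Z^n$ satisfies
\begin{equation}\label{eq:core}
x_i\le b_i-1\qquad\text{and}\qquad Tx_i>b_iW\qquad\text{for all }i\in[n].
\end{equation}
The coalition is $[n]$. There is one further team, which has true and declared availability one at the first slot.

For (i), let team $i\in[n]$ have true availability $2b_i-1$ and declare $b_i$. Its pay-off is $b_i/T$. New declarations $b_i+x_i$ improve the pay-off of $i$ exactly when $(b_i+x_i)/(T+W)>b_i/T$, that is, when $Tx_i>b_iW$. So the improvement steps correspond to the solutions of \eqref{eq:core}.

For (ii), let team $i\in[n]$ have availability $b_i$ at the first slot and $b_i-1$ at the second. In the truthful profile the first slot is full and is the unique winner. By Lemma~\ref{lem:normal}, we need only consider steps to the second slot. These are the solutions of \eqref{eq:core}, since the requirement $W>1$ in \eqref{eq:system} follows from $n\ge2$.
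\end{proof}

System \eqref{eq:core} is an instance of the number problem called \textsc{Threshold Covering} in~\cite{BCNOT}, with thresholds $b_i/T$ and offset zero. So that problem is $\np$-complete as well when the number of variables is part of the input.

\myparagraph{Relation to Weighted Projective Spaces}
Let $b_1,\dots,b_n$ be positive integers with greatest common divisor one. The weighted projective space $\mathbb P(1,b_1,\dots,b_n)$ is associated with the simplex
\[
\Delta_b=\operatorname{conv}\{-b,e_1,\dots,e_n\}\subset\mathbb R^n,
\]
where the $e_i$ are the unit vectors. We use the following standard facts; see \cite[Section~1]{Kas}. The space is \emph{canonical} (has at worst canonical singularities) if and only if the origin is the only interior lattice point of $\Delta_b$. It is \emph{terminal} if and only if the origin and the vertices are the only lattice points of $\Delta_b$.

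\begin{corollary}\label{cor:wps}
Given such weights $b_1,\dots,b_n$ in binary, it is $\conp$-complete to decide whether $\mathbb P(1,b_1,\dots,b_n)$ is terminal. The same holds for deciding whether it is canonical.
\end{corollary}

\begin{proof}
An offending lattice point certifies a negative answer. For hardness, take $b$ from Theorem~\ref{thm:arith}. The point $x-b$ has barycentric coordinate $(T-W)/T$ at the vertex $-b$, and $x_i-b_iW/T$ at the vertex $e_i$. If $\varphi$ is satisfiable, then (a) gives a nonzero interior lattice point. The space is then neither canonical nor terminal.

Suppose that $\varphi$ is unsatisfiable, and let $x-b$ be a lattice point of $\Delta_b$. Then $W\le T$ and $Tx_i\ge b_iW$ for all $i$. Summing gives $W\ge0$. If $W=0$, then $x=0$ and the point is $-b$. If $W=T$, then $x-b$ is nonnegative with sum one, so it is some $e_i$. Otherwise (b) shows that the point is the origin. Hence the space is terminal and canonical.
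\end{proof}

\section{Nash Equilibria}

We turn to Problem~(3), beginning with small coalitions. If the availabilities are small too, then a bounded number of slots determines all pay-offs and all values $\theta_B(C)$. The other slots can then be treated independently.

\begin{theorem}\label{thm:poly}
For every fixed $t$ and every fixed bound on $\amax$, one can decide in polynomial time whether a $t$-strong Nash equilibrium exists, and find one if it does.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Our hardness proofs share a plan. We force one slot $\alpha$ to win in every equilibrium, and we encode the solution of a hard problem in the declarations at the losing slots. These declarations matter because a deviating coalition has to exceed them. We need the following form of \cite[Observation~1]{BCNOT}.

\begin{lemma}\label{lem:full}
If at least two teams are available at every slot, then every winner of a $1$-strong Nash equilibrium is full.
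\end{lemma}

\begin{proof}
Raising a declaration at a winner $k$ makes $k$ the unique winner. A team that is available at $k$ but declares zero there would thereby raise its pay-off from zero. So at least two teams declare positive numbers at $k$. Now any team that raises its declaration at $k$ strictly increases its share there, and hence its pay-off.
\end{proof}

Without a bound on the availabilities, pairs already make the problem hard.

\begin{theorem}\label{thm:pairs}
For every fixed $t\ge2$, deciding whether a $t$-strong Nash equilibrium exists is $\np$-complete, even for unary inputs. In fact, it is $\np$-hard to distinguish unary inputs that have a strong Nash equilibrium from those that have no $2$-strong Nash equilibrium.
\end{theorem}

\begin{proof}
For membership, guess a profile and solve \eqref{eq:system} for each slot and each coalition of at most $t$ teams. For hardness, we are given positive integers $w_1,\dots,w_\nu$ in unary with sum $\sigma=rc$, where $r\ge2$ and $c\ge3$. We must decide whether they can be split into $r$ parts, each of sum $c$. This is $\np$-hard because it contains \textsc{3-Partition}~\cite{GJ}. Put
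\[
S=2\sigma+1,\qquad G=3S,\qquad T=4S,\qquad Z=T-1-\sigma+c .
\]

\myparagraph{Time slots and teams}
There are two special teams $g$ and $z$, and an \emph{item team} for each $v\in[\nu]$. The true availabilities are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
slot & $g$ & $z$ & item teams & true total\\
\midrule
$\alpha$ & $G$ & $1$ & $2w_v$ for every $v$ & $T$\\
$\beta_v$, for $v\in[\nu]$ & $G$ & $0$ & $S+1$ for $v$ only & $T+1$\\
$\lambda_j$, for $j\in[r]$ & $0$ & $Z$ & $w_v$ for every $v$ & $T-1+c$\\
$\gamma$ & $1$ & $G-2$ & $0$ & $G-1$\\
\bottomrule
\end{tabular}
\end{center}

\myparagraph{From a $2$-strong equilibrium to a partition}
Let $B$ be a $2$-strong Nash equilibrium. All winners are full by Lemma~\ref{lem:full}. Note that $\theta_B(\{g,z\})\le S+1<G-1$. We rule out every winner other than $\alpha$.
\begin{itemize}
\item If $\gamma$ is a winner, then all totals are at most $G-1$, and $g$ has pay-off at most $1/(G-1)$. By declaring $G$ at $\alpha$, it obtains at least $G/T=3/4$.
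\item If $\beta_v$ is a winner, then $g$ has pay-off at most $G/(T+1)$ and $z$ has pay-off zero. They have a step to $\alpha$ with declarations $G$ and $1$.
\item If $\lambda_j$ is a winner, then $g$ has pay-off zero and $z$ has pay-off at most $1-\sigma/(T-1+c)$. This is less than $1-1/(G-1)$, because $\sigma(G-1)>5S>T-1+c$. So they have a step to $\gamma$ with declarations $1$ and $G-2$.
\end{itemize}
Thus $\alpha$ is full, and all other totals are at most $T-1$.

Fix an item $v$. Let $g$ and $v$ declare $G$ and $S-1$ at $\beta_v$, and zero elsewhere. The total of $\beta_v$ becomes $T-1$. Their shares there are $G/(T-1)>G/T$ and $2\sigma/(T-1)>2w_v/T$. Since $B$ is an equilibrium, some other slot must retain a total of at least $T-1$. By the table, it is a slot $\lambda_j$. So in $B$ this slot has total exactly $T-1$, and $v$ declares zero there. Assign $v$ to one such part $j$.

If the items assigned to part $j$ have sum $s>0$, then $T-1\le Z+\sigma-s$, which means $s\le c$. The $r$ parts have sum $rc$ altogether, so each has sum exactly $c$.

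\myparagraph{From a partition to a strong equilibrium}
Let $\alpha$ be full. At $\lambda_j$, let $z$ and all items outside part $j$ declare their true availabilities, for a total of $T-1$. Let all other declarations be zero. By Lemma~\ref{lem:normal}, it suffices to exclude steps to slots other than $\alpha$. Let $C$ have such a step, of level $W$.

Suppose that $g\notin C$. Then $W>G$, because $g$ still declares $G$ at $\alpha$. Without $g$, this level can only be reached at a slot $\lambda_j$. There an item $v$ gets at most $w_v/W<2w_v/T$, so $C=\{z\}$. But $z$ cannot raise the total of $\lambda_j$ above $T-1$, and $\alpha$ retains $T-1$.

Suppose that $g\in C$. Then the step goes to $\gamma$ or to some $\beta_v$. In the first case $C\subseteq\{g,z\}$, so $\alpha$ retains at least $2\sigma$, and $g$ gets $1/W<1/(2\sigma)<3/4$. In the second case $C\subseteq\{g,v\}$, and $g$ gains only if $W\le T-1$. But the slot $\lambda_j$ whose part contains $v$ retains $T-1$. So no step exists.
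\end{proof}

For unrestricted coalitions, a large group of individuals can take over the role of the team $g$. Call a slot $\alpha$ an \emph{anchor} if the following conditions hold for some $T\ge2$.
\begin{itemize}
\item Exactly $T$ teams, called the \emph{insiders}, are available at $\alpha$.
\item Every insider has availability at most one at every slot.
\item Every other slot has true total at least $T+1$, of which at most $T-1$ comes from non-insiders.
\end{itemize}

\begin{lemma}\label{lem:anchor}
Let $\alpha$ be an anchor.
\begin{enumerate}
\item[(a)] In every strong Nash equilibrium, $\alpha$ is full and is the unique winner.
\item[(b)] If $\alpha$ is full and is the unique winner, then a step involving an insider has level at most $T-1$, and a step involving no insider has level at least $T+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
At least two insiders are available at every slot, so Lemma~\ref{lem:full} applies. If a slot other than $\alpha$ is a full winner, then every insider has pay-off at most $1/(T+1)$. Together the insiders then have a step to $\alpha$ that gives each of them $1/T$. This proves (a). For (b), an insider gains at level $W$ only if $1/W>1/T$, and a coalition without insiders leaves the total $T$ at $\alpha$.
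\end{proof}

\begin{theorem}\label{thm:sigma}
Deciding whether a strong Nash equilibrium exists is $\sig$-complete, even if $\amax=2$. Hence so is deciding whether a $t$-strong Nash equilibrium exists when $t$ is part of the input.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique Interdiction}: given a graph with vertex set $V$ and integers $k$ and $K$, is there a set of at most $K$ vertices that meets every clique of size $k$? This problem is $\sig$-complete by Rutenburg~\cite{Rut}; see also Gr\"une and Wulf \cite[Theorem~6]{GW}.

The case $k\le1$ is trivial, so let $k\ge2$. By adding a disjoint $k$-clique and increasing $K$ by one, we ensure that $K\ge1$. By adding isolated vertices, we ensure that there are at least six of them and that $\nu=|V|\ge2k+K$. Put $\zeta=\nu-k-K+1$ and $T=2\zeta+K$. Then
\begin{equation}\label{eq:zeta}
\zeta\ge1,\qquad T\ge\nu+2,\qquad \zeta+\nu-k=T-1 .
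\end{equation}
For each pair $e$ of nonadjacent vertices, let $R_e$ consist of $e$ and two isolated vertices outside $e$. Thus $R_e$ is an independent set of size four.

\myparagraph{Time slots and teams}
Every vertex is a team. The slots are as follows.
\begin{itemize}
\item At slot $\alpha$, all vertices and $T-\nu$ dummy teams have availability one.
\item At slot $\beta$, all vertices have availability one, and $\zeta$ \emph{helper} teams have availability two.
\item For each nonadjacent pair $e$ there is a slot $\lambda_e$. At this slot, the vertices of $R_e$ and $T-3$ \emph{filler} teams have availability one.
\end{itemize}
Each dummy, helper, and filler is available at only one slot. The true total of $\beta$ is $T-K+\nu\ge T+1$, of which the helpers contribute $T-K\le T-1$. The true total of $\lambda_e$ is $T+1$. So $\alpha$ is an anchor.

The helpers serve two purposes. By declaring two each, they enforce the budget $K$. By declaring one each, they bring $\beta$ to level $T-1$ when exactly $k$ vertices stay away.

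\myparagraph{From an equilibrium to an interdiction set}
In a strong Nash equilibrium, $\alpha$ is full and is the unique winner. Let $X$ be the set of vertices that declare one at $\beta$. The helpers have pay-off zero. If $|X|>K$, then they could make $\beta$ the unique winner with total $2\zeta+|X|>T$. Hence $|X|\le K$.

Suppose that some $k$-clique $Y$ is disjoint from $X$. Let the helpers and the vertices outside $Y$ declare one at $\beta$ and zero elsewhere. By \eqref{eq:zeta}, the total of $\beta$ becomes $T-1$. Slot $\alpha$ retains $T-(\nu-k)\le T-2$. Each $\lambda_e$ retains at most $T-3+|Y\cap R_e|\le T-2$. So the deviating teams all get $1/(T-1)$, which is an improvement. This contradiction shows that $X$ meets every $k$-clique.

\myparagraph{From an interdiction set to an equilibrium}
Let $X$ meet every $k$-clique, with $|X|\le K$. Let $\alpha$ be full. At $\beta$, let the helpers and the vertices of $X$ declare one, for a total of at most $\zeta+K<T$. At $\lambda_e$, let the fillers and the two vertices of $e$ declare one, for a total of $T-1$. Let all other declarations be zero. Then $\alpha$ is the unique winner. By Lemma~\ref{lem:normal}, it suffices to exclude steps to the other slots.

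A coalition without insiders reaches at most $2\zeta+|X|\le T$ at $\beta$, and at most $T-1$ at any $\lambda_e$. By Lemma~\ref{lem:anchor}(b), every step therefore has level $W\le T-1$. Its coalition $C$ must then lower the total of every slot $\lambda_e$ other than the target. The fillers of such a slot are not available at the target, so $C$ contains a vertex of $e$.

If the target is some $\lambda_f$, then $C\cap V\subseteq R_f$. Two isolated vertices outside $R_f$ form a nonadjacent pair that $C$ misses, a contradiction. So the target is $\beta$, and $C$ meets every nonadjacent pair. Then $V\setminus(C\cup X)$ is a clique disjoint from $X$, so it has at most $k-1$ vertices. After the step, every helper and every vertex in $C\cup X$ declares at least one at $\beta$. Hence $W\ge\zeta+\nu-(k-1)=T$, again a contradiction.
\end{proof}

Only the helpers have availability two. This cannot be avoided unless $\np=\sig$.

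\begin{theorem}\label{thm:unit}
If $\amax=1$, then deciding whether a strong Nash equilibrium exists is $\np$-complete.
\end{theorem}

Membership in $\np$ is not immediate, because checking an arbitrary profile is $\conp$-complete even in this case \cite[Theorem~3]{BCNOT}. We show that every equilibrium can be extended to one at which only two coalitions per slot need to be checked. The proof is in Appendix~\ref{app:unit}.

\section{Conclusion}

Coalitions in scheduling polls face two separate difficulties. For a given coalition of large teams, rounding shares to whole people is already $\np$-complete. For teams of size at most two, choosing declarations that deter every coalition is $\sig$-complete. We close with two questions that our reductions do not answer.

\smallskip\noindent\textbf{Few time slots:}
Theorem~\ref{thm:step} needs only one slot, but our reductions for equilibria need many. What is the complexity of Problem~(3) for a fixed number of slots?

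\smallskip\noindent\textbf{Individuals with a size limit:}
For $\amax=1$ we have settled the cases of fixed $t$ and of unrestricted coalitions. If $t$ is part of the input, then Theorem~\ref{thm:unit} gives $\np$-hardness, but its membership argument enlarges coalitions and no longer applies. Is this case $\sig$-complete?

\appendix
\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\begin{proof}
We may assume that $\amax\ge1$. Put $d=2t\amax$. Suppose first that some slot has true total at least $d$. Let it be full, and let all other declarations be zero. A coalition of at most $t$ teams leaves at least $t\amax$ at this slot and reaches at most $t\amax$ at any other. By Lemma~\ref{lem:normal}, the profile is a $t$-strong Nash equilibrium.

From now on, all true totals are less than $d$. Then every slot has fewer than $d$ available teams and at most $2^d$ possible columns of declarations.

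\myparagraph{A bounded set of relevant slots}
Let $\rho=d+\sum_{j=0}^t d^j$. We claim that every profile $B$ has a set $R$ of at most $\rho$ slots with the following property: setting all columns outside $R$ to zero preserves all pay-offs and all values $\theta_B(C)$ with $|C|\le t$.

For each set $D$ of at most $t$ teams, fix a slot $l(D)$ attaining the maximum in $\theta_B(D)$. Build a tree with root $\emptyset$. A node $D$ with $|D|<t$ has a child $D\cup\{i\}$ for each team $i\notin D$ that is available at $l(D)$. Put $l(D)$ into $R$ for every node $D$.

Given $C$ with $|C|\le t$, choose an inclusion-maximal node $D\subseteq C$. No member of $C\setminus D$ is available at $l(D)$. So when $C$ withdraws, $l(D)$ retains the total $\theta_B(D)$, which is at least $\theta_B(C)$. Hence $\theta_B(C)$ is attained in $R$.

The slot $l(\emptyset)\in R$ is a winner, and it gives pay-off zero to every team that is not available there. For each of the fewer than $d$ other teams, add to $R$ a winner at which its pay-off is attained. This proves the claim.

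\myparagraph{The algorithm}
Enumerate all sets $R$ of at most $\rho$ slots and all profiles $B_0$ that vanish outside $R$. There are polynomially many choices. Let $T$ be the maximum total of $B_0$. Call a possible column $y$ for slot $k$ \emph{admissible} if
\begin{enumerate}
\item its total is at most $T$, and if its total equals $T$, then $y_i\ge\pi_i(B_0)\,T$ for all teams $i$; and
\item for each coalition $C$ of at most $t$ teams, system \eqref{eq:system} has no solution when formed with the column $y$, the pay-offs $\pi_i(B_0)$, and the value $\theta_{B_0}(C)$.
\end{enumerate}
Both conditions can be tested in polynomial time. Accept if the columns of $B_0$ in $R$ are admissible and every other slot has an admissible column.

If the algorithm accepts, then these columns form a profile $B$. By the first condition, $B$ has the same pay-offs as $B_0$. Also $\theta_B(C)\ge\theta_{B_0}(C)$ for all $C$. By the second condition and Lemma~\ref{lem:normal}, $B$ is a $t$-strong Nash equilibrium. Conversely, if $B$ is such an equilibrium, then all its columns are admissible for the choice of $R$ and $B_0$ given by the claim.
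\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit}}\label{app:unit}

\begin{proof}
Let $A_k$ be the set of teams available at slot $k$. The zero profile is not an equilibrium, so consider a profile $B$ with maximum total $T\ge1$. Let $X_k\subseteq A_k$ be the set of teams that declare one at $k$. Every pay-off is $0$ or $1/T$. Let $I$ be the set of teams with pay-off $1/T$.

A step of a coalition $C$ to $k$ has level $W=|C\cup X_k|$. Call it \emph{high} if $W\ge T$, and \emph{low} otherwise. Enlarging a coalition can only lower the totals that remain at the other slots. This gives two facts.
\begin{itemize}
\item If $C$ has a high step to $k$, then $C\subseteq A_k\setminus I$, and the coalition $A_k\setminus I$ also has a step to $k$.
\item If $C$ has a low step to $k$, then so does $C\cup X_k$, because $1/W>1/T$.
\end{itemize}

\myparagraph{Membership in $\np$}
Call $B$ \emph{saturated} if $|X_k|\ge\min\{|A_k|,T-1\}$ for all $k$. In a saturated profile, a low step to $k$ has $C\cup X_k=X_k$. So it suffices to check the coalitions $A_k\setminus I$ and $X_k$ for each slot $k$, and each has only one candidate step to $k$. It remains to show that a strong Nash equilibrium can be made saturated.

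Let $B$ be a strong Nash equilibrium with $|X_k|<\min\{|A_k|,T-1\}$. Add to $X_k$ a team $i\in A_k\setminus X_k$, chosen outside $I$ if possible. The new profile $B'$ has the same winners and pay-offs. Suppose that a coalition $C$ has a step in $B'$.
\begin{itemize}
\item A step to a slot other than $k$ also works in $B$.
\item If it is a low step to $k$, then $C\cup X_k\cup\{i\}$ has a step to $k$ in $B$.
\item If it is a high step to $k$, then $C$ has a member outside $X_k$, and this member is not in $I$. By our choice, $i\notin I$. So $C\cup\{i\}$ has a step to $k$ in $B$.
\end{itemize}
Each case is a contradiction, so $B'$ is a strong Nash equilibrium. Repeating the operation yields a saturated one.

\myparagraph{Hardness}
We reduce from \textsc{Hitting Set} for a nonempty family of three-element subsets of a set $V$, with budget $h$. This is $\np$-hard: take \textsc{Vertex Cover}~\cite{GJ} and add a private element to every edge. We may assume that $\nu=|V|\ge7$ and $2\le h\le\nu$. Put $T=\nu+1$.

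The teams are the elements of $V$, one extra team $o$, a set $E$ of $h$ fillers, and a set $F$ of $T-3$ further fillers. The slots are $\alpha$, $\beta$, and the triples $e$ of the family, with
\[
A_\alpha=V\cup\{o\},\qquad A_\beta=V\cup E,\qquad A_e=e\cup\{o\}\cup F .
\]
Slot $\alpha$ is an anchor.

Suppose that a strong Nash equilibrium exists, and take a saturated one. By Lemma~\ref{lem:anchor}(a), $\alpha$ is full and $|X_k|=T-1$ for every $k\ne\alpha$. Thus $H=V\setminus X_\beta$ has at most $h$ elements. Each $X_e$ contains at least two insiders and at least $T-5$ members of $F$. Since $T\ge8$, any two of the sets $X_e$ intersect. If $X_e$ also met $X_\beta$, then its withdrawal would leave at most $T-2$ at every other slot. The coalition $X_e$ would then have a step to $e$ of level $T-1$. Hence $X_e$ and $X_\beta$ are disjoint. As $X_e$ contains an element of $e$, the set $H$ meets $e$.

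Conversely, let $H$ be a hitting set, enlarged to size exactly $h$, and choose $v_e\in H\cap e$ for every triple $e$. Let $\alpha$ be full, and set
\[
X_\beta=(V\setminus H)\cup E,\qquad X_e=\{v_e,o\}\cup F .
\]
These sets have size $T-1$, and $X_\beta$ is disjoint from every $X_e$. All non-insiders already declare their true availabilities. By Lemmas~\ref{lem:normal} and~\ref{lem:anchor}(b), a step must therefore go to some slot $k\ne\alpha$ and have level at most $T-1$. Its coalition is then contained in $X_k$. It leaves the total $T-1$ at $\beta$ if $k$ is a triple, and at every triple if $k=\beta$. So no step exists, and the profile is a strong Nash equilibrium.
\end{proof}

\end{document}
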